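# The Faithful Extensions of Isabelle's Meta-Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paulson showed that intuitionistic higher-order logic, the meta-logic of Isabelle, represents intuitionistic first-order logic faithfully. This paper determines which further axioms preserve his theorem, among all those that do not mention the constants of the object-logic.

Such an extension is faithful exactly when it does not derive one fixed first-order sentence from true arithmetic. No test with a recursively enumerable set of assumptions can do this job. An extension that passes is also faithful for every natural deduction system, over the simply typed $\lambda$-calculus, whose types and constants it does not mention.

The higher-order logic of a class of Kripke frames is faithful exactly when some frame contains the infinite binary tree. De Morgan's law, the axiom of binary branching, and a doubly negated axiom for Hilbert's $\epsilon$ are together faithful for first-order logic. Paulson's special constants, indexed by whole formulae, entail neither excluded middle nor choice. They are faithful for propositional logic but not for first-order logic.

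**Key words:** higher-order logic, Isabelle, logical frameworks, faithfulness, intermediate logics, Kripke frames

## 1 History and overview

A logical framework lends its own reasoning to every logic formalized in it. In Isabelle the framework is a fragment $\mathcal M$ of higher-order logic, and each rule of an object-logic becomes an axiom. Paulson [14, Theorems 4 and 5] proved that the axioms for intuitionistic first-order logic (IFOL) are *faithful*: they yield the entailments of IFOL and no others.

The theorem is sensitive to the choice of meta-logic. The axioms make object-level implication agree with meta-implication, so a classical meta-logic would prove Peirce's law in the object-logic. Yet there are reasons to want more than $\mathcal M$. Paulson himself considers Hilbert's $\epsilon$-operator and a scheme of special constants for eigenvariables, and asks whether that scheme entails classical logic or choice [14, Section 7]. His soundness proof inspects normal derivations, and says nothing about such additions.

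How much can be added? We give a necessary and sufficient condition that covers every set of axioms not mentioning the object-logic's constants. If such axioms prove any unwanted first-order entailment, then they prove one particular unwanted entailment. Its assumptions are the truths of arithmetic, and its conclusion says in effect that the truth values contain no infinite binary tree.

Section 2 recalls $\mathcal M$ and its Kripke models. All the equality rules, which Paulson's soundness argument sets aside, are included.

Section 3 proves the criterion, and shows that its assumptions cannot be made recursively enumerable.

Section 4 transfers faithfulness from IFOL to every natural deduction system whose symbols do not occur in the extension.

Section 5 derives exact criteria, free of arithmetic, for classes of Kripke frames and for strongly complete intermediate logics.

Section 6 exhibits a faithful meta-logic with several non-constructive axioms.

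Section 7 answers the question about special constants.

Section 8 discusses related work and the sources of the methods.

## 2 The meta-logic and its extensions

### 2.1 Syntax and rules

The terms of $\mathcal M$ are simply typed $\lambda$-terms, and formulae are terms of type $\mathit{prop}$. The logical constants are implication $\Rightarrow$ and, at every type, the quantifier $\bigwedge$ and equality $\equiv$. The rules are

- introduction and elimination for $\Rightarrow$ and $\bigwedge$;
- reflexivity, symmetry, transitivity, abstraction and combination for $\equiv$;
- $\alpha$-conversion, $\beta$-conversion and extensionality;
- the two rules that identify $\equiv$ on formulae with logical equivalence.

Quantification over $\mathit{prop}$ defines the remaining intuitionistic connectives. Write these as $\wedge$, $\sqcup$, $\sim$ and $\bigvee x$. The notation $[\phi_1,\ldots,\phi_k]\Rightarrow\psi$ stands for nested implication. A formula is *pure* if its only basic type is $\mathit{prop}$ and its only constants are logical.

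To represent IFOL, add basic types $\mathit{term}$ and $\mathit{form}$. The *constants of* IFOL are $\mathrm{true}:\mathit{form}\to\mathit{prop}$, the connectives $\bot,\&,\vee,\supset$, the quantifiers $\forall,\exists:(\mathit{term}\to\mathit{form})\to\mathit{form}$, and an unlimited supply of function and predicate symbols. Write $[\![A]\!]$ for $\mathrm{true}(A)$ and $\neg A$ for $A\supset\bot$. The axioms are the universal closures of the following.

$$
\begin{array}{ll}
[\![A]\!]\Rightarrow[\![B]\!]\Rightarrow[\![A\,\&\,B]\!] & [\![A\,\&\,B]\!]\Rightarrow[\![A]\!]\qquad [\![A\,\&\,B]\!]\Rightarrow[\![B]\!]\\
{}[\![A]\!]\Rightarrow[\![A\vee B]\!]\qquad [\![B]\!]\Rightarrow[\![A\vee B]\!] & [\![A\vee B]\!]\Rightarrow([\![A]\!]\Rightarrow[\![C]\!])\Rightarrow([\![B]\!]\Rightarrow[\![C]\!])\Rightarrow[\![C]\!]\\
([\![A]\!]\Rightarrow[\![B]\!])\Rightarrow[\![A\supset B]\!] & [\![A\supset B]\!]\Rightarrow[\![A]\!]\Rightarrow[\![B]\!]\\
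(\bigwedge x.[\![F(x)]\!])\Rightarrow[\![\forall x.F(x)]\!] & [\![\forall x.F(x)]\!]\Rightarrow[\![F(y)]\!]\\
{}[\![F(y)]\!]\Rightarrow[\![\exists x.F(x)]\!] & [\![\exists x.F(x)]\!]\Rightarrow(\bigwedge x.[\![F(x)]\!]\Rightarrow[\![C]\!])\Rightarrow[\![C]\!]\\
 & [\![\bot]\!]\Rightarrow[\![C]\!]
\end{array}
$$

Omitting the quantifiers gives intuitionistic propositional logic (IPL).

### 2.2 Faithfulness

**Definition 1** An *extension* $\mathcal T$ is $\mathcal M$ together with any basic types, constants and closed axioms. It may use the types $\mathit{term}$ and $\mathit{form}$, but not the constants of IFOL. Let $\mathcal T_{\rm IFOL}$ be $\mathcal T$ with the representation of IFOL added. Call $\mathcal T$ *faithful for* IFOL if, for all first-order formulae, $\mathcal T_{\rm IFOL}$ proves $[\![B]\!]$ from $[\![A_1]\!],\ldots,[\![A_m]\!]$ exactly when IFOL proves $B$ from $A_1,\ldots,A_m$.

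Every IFOL proof can be replayed in $\mathcal M_{\rm IFOL}$ [14, Theorem 5], and hence in $\mathcal T_{\rm IFOL}$. Only soundness is at issue.

Two observations will be used often. First, no axiom mentions a function or predicate symbol of IFOL, so the first-order theorems of $\mathcal T_{\rm IFOL}$ are closed under substitution for these symbols. Second, the axioms yield

$$[\![A\supset B]\!]\equiv([\![A]\!]\Rightarrow[\![B]\!])\qquad\qquad [\![\forall x.A]\!]\equiv\bigwedge x.[\![A]\!]\tag{1}$$

Call a first-order formula *implicational* if it is built from atoms other than $\bot$ by $\supset$ and $\forall$.

### 2.3 Kripke models

We use the presheaf semantics of higher-order logic [13]. A *frame* is a partially ordered set $W$, and ${\uparrow}w$ is the set of nodes $v\ge w$. A type $\sigma$ denotes a family of sets $\sigma(w)$ with restriction maps $\sigma(w)\to\sigma(v)$ for $w\le v$. A *global element* is a choice of one member of each $\sigma(w)$, compatible with restriction.

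The set $\mathit{prop}(w)$ consists of the up-sets contained in ${\uparrow}w$. An element of $(\sigma\to\tau)(w)$ is a compatible family of functions $\sigma(v)\to\tau(v)$, for $v\ge w$. Forcing obeys Kripke's clauses, for the defined connectives as well as the primitive ones. The rules of $\mathcal M$ are sound provided each basic type has a global element.

The *standard model* over $W$ interprets $\mathit{form}$ as $\mathit{prop}$ and $\mathrm{true}$ as the identity. It gives the object-level connectives and quantifiers their Kripke meanings, and interprets $\mathit{term}$ as $\mathbb N$ at every node. It validates the axioms for IFOL.

## 3 A test for faithfulness

### 3.1 The tree test

Identify natural numbers with finite binary strings in the usual way. Write $\mathit{nil}$ for the empty string, $s0$ and $s1$ for the two successors of $s$, and $r\sqsubseteq s$ if $r$ is a prefix of $s$.

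The language of arithmetic has equality and a symbol for each primitive recursive function. Let TA be the set of its true sentences. Let $P$ be a unary predicate outside this language, and let *Tree* be the sentence

$$\forall r s\,.\; r\sqsubseteq s\supset\big((\forall t\,.\,s\not\sqsubseteq t\supset P(t))\supset P(s)\big)\supset P(r)$$

Think of $P(s)$ as saying that the node $s$ can no longer be reached. The innermost formula then says that every reachable node extends $s$.

**Definition 2** An extension $\mathcal T$ *passes the tree test* if $\mathcal T_{\rm IFOL}$ has no proof of $[\![\mathit{Tree}\supset P(\mathit{nil})]\!]$ from assumptions $[\![A]\!]$ with $A$ in TA.

Say that a frame $W$ *contains the binary tree* if there is a map $e$ from strings to $W$ such that $e(s)\le e(t)$ exactly when $s\sqsubseteq t$.

**Lemma 1** *If $W$ contains the binary tree, and the standard model over $W$ can be expanded to a model of $\mathcal T$, then $\mathcal T$ passes the tree test.*

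*Proof*: Give the arithmetical symbols their usual meanings at every node, so that TA is forced. Let $w$ force $P(s)$ when $w\not\le e(s)$. Then $e(s)$ forces $\forall t.\,s\not\sqsubseteq t\supset P(t)$, but not $P(s)$.

If $r\sqsubseteq s$ and $w$ does not force $P(r)$, then $w\le e(r)\le e(s)$. So $w$ does not force $(\forall t.\,s\not\sqsubseteq t\supset P(t))\supset P(s)$. Thus *Tree* holds everywhere, while $P(\mathit{nil})$ fails at $e(\mathit{nil})$. $\square$

In particular $\mathcal M$ passes, and IFOL does not derive $\mathit{Tree}\supset P(\mathit{nil})$ from TA. The next two lemmas turn an arbitrary failure of soundness into a failure of the test.

### 3.2 Reduction to implicational sentences

**Lemma 2** *From each sentence $B$ one can compute an implicational sentence $B^\circ$ such that*

1. *if* IFOL *proves $B^\circ$ then it proves $B$;*
2. *for every extension $\mathcal T$, if $\mathcal T_{\rm IFOL}$ proves $[\![B]\!]$ then it proves $[\![B^\circ]\!]$.*

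*Proof*: For each subformula $C$ of $B$ take a new predicate symbol $Q_C$, and let $\hat C$ be $Q_C$ applied to the free variables of $C$. Let $G$ range over the finitely many atoms $Q_C(\vec z)$, one for each $C$, where $\vec z$ is a list of distinct fresh variables. Let $\Gamma$ consist of the universal closures of these formulae:

| $C$ | introduction | elimination |
|---|---|---|
| an atom | $C\supset\hat C$ | $\hat C\supset C$ |
| $\bot$ | | $\hat C\supset G$ |
| $D\,\&\,E$ | $\hat D\supset\hat E\supset\hat C$ | $\hat C\supset\hat D$, $\ \hat C\supset\hat E$ |
| $D\vee E$ | $\hat D\supset\hat C$, $\ \hat E\supset\hat C$ | $\hat C\supset(\hat D\supset G)\supset(\hat E\supset G)\supset G$ |
| $D\supset E$ | $(\hat D\supset\hat E)\supset\hat C$ | $\hat C\supset\hat D\supset\hat E$ |
| $\forall x.D$ | $(\forall x.\hat D)\supset\hat C$ | $\hat C\supset\hat D$ |
| $\exists x.D$ | $\hat D\supset\hat C$ | $\hat C\supset(\forall x.\hat D\supset G)\supset G$ |

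Let $B^\circ$ be the nested implication from $\Gamma$ to $\hat B$. Substituting $C$ for $\hat C$ makes every member of $\Gamma$ provable, which gives the first claim.

For the second, let $jX$ be the conjunction, over all $G$, of $\forall\vec z.(X\supset G)\supset G$. Thus $j$ is a closed term of type $\mathit{form}\to\mathit{form}$. It provably satisfies

$$X\supset jX\qquad\qquad (X\supset jY)\supset jX\supset jY\qquad\qquad j\hat C\supset\hat C\tag{2}$$

In the proof of $[\![B]\!]$, make the simultaneous replacements

$$\mathrm{true}\mapsto\lambda X.[\![jX]\!]\qquad {\supset}\mapsto\lambda XY.\,X\supset jY\qquad \forall\mapsto\lambda F.\,\forall x.\,j(F(x))$$

The axioms of $\mathcal T$ are unchanged. Each axiom for IFOL becomes a theorem by the first two laws in (2): its conclusion has the form $[\![jY]\!]$, and in proving such a conclusion an assumption $jX$ may be used as $X$. We obtain a proof of $[\![jB^j]\!]$, where $C^j$ denotes the result of the replacements in $C$.

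It remains to show from $\Gamma$, by induction on $C$, that $jC^j$ is equivalent to $\hat C$. For atoms, use the third law in (2). For $\&$, $\supset$ and $\forall$, the laws (2) make $jC^j$ equivalent to $jD^j\,\&\,jE^j$, to $jD^j\supset jE^j$, and to $\forall x.jD^j$, respectively. The induction hypothesis and the table finish these cases.

For $\bot$, $\vee$ and $\exists$, the laws (2) and the induction hypothesis make $jC^j$ equivalent to $jX$, where $X$ is $\bot$, $\hat D\vee\hat E$ or $\exists x.\hat D$. The introduction formulae give $X\supset\hat C$, and hence $jX\supset\hat C$. The elimination formulae give $\hat C\supset(X\supset G)\supset G$ for every $G$, and hence $\hat C\supset jX$. $\square$

### 3.3 Placing a countermodel on the tree

An unprovable implicational sentence has a countermodel whose nodes are finite sets of formulae. Arithmetic can describe this model. The sentence *Tree* then turns its truth values into propositions, preserving $\supset$ and $\forall$.

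**Lemma 3** *Every implicational sentence $B$ unprovable in* IFOL *has a substitution instance $B^*$ such that* IFOL *derives $P(\mathit{nil})$ from* TA, *Tree, and $B^*$.*

*Proof*: Consider the terms and implicational formulae built from variables and the symbols of $B$. Number the terms bijectively, so that each function symbol $f$ acts on numbers by a primitive recursive function $\bar f$. List the formulae as $C_0,C_1,\ldots$, repeating each infinitely often.

Every string has a unique form $s=0^{n_1}1\cdots0^{n_k}1\,0^m$. Put $\Delta(s)=\{C_{n_1},\ldots,C_{n_k}\}$. Then $\Delta(\mathit{nil})$ is empty and $\Delta$ is monotone. For every $r$ and $C$, some $s\sqsupseteq r$ has $\Delta(s)=\Delta(r)\cup\{C\}$.

For a formula $C$ with free variables $\vec x$, choose an arithmetical formula $D_C(s,\vec x)$ saying that IFOL derives from $\Delta(s)$ the instance of $C$ at the terms numbered $\vec x$. Suppressing $\vec x$, define

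$$\langle C\rangle\quad=\quad\forall s\,.\,\neg D_C(s)\supset P(s)$$

Obtain $C^*$ from $C$ by substituting $\bar f$ for each function symbol $f$, and $\langle Q(\vec y)\rangle$ for each predicate $Q(\vec y)$. We show from TA and *Tree*, by induction on $C$, that $C^*$ is equivalent to $\langle C\rangle$.

For an atom $Q(\vec u)$, TA contains the equivalence of $D_{Q(\vec u)}(s,\vec x)$ with $D_{Q(\vec y)}(s,\vec u^{\,*})$, which suffices.

For $\forall x.C$, TA contains the equivalence of $\neg D_{\forall x.C}(s)$ with $\exists x.\neg D_C(s)$. This is true because the terms include variables fresh for $\Delta(s)$ and for the instance concerned. Hence $\langle\forall x.C\rangle$ is equivalent to $\forall x.\langle C\rangle$.

For $C\supset E$, TA contains the closures of

$$\neg D_E(s)\supset\neg D_C(s)\vee\neg D_{C\supset E}(s)\tag{3}$$

$$\neg D_{C\supset E}(r)\supset\exists s\,.\,r\sqsubseteq s\;\&\;D_C(s)\;\&\;\neg D_E(s)\tag{4}$$

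$$D_C(s)\supset\neg D_C(t)\supset s\not\sqsubseteq t\tag{5}$$

By (3), $\langle C\supset E\rangle$ and $\langle C\rangle$ imply $\langle E\rangle$.

Conversely, assume $\langle C\rangle\supset\langle E\rangle$ and $\neg D_{C\supset E}(r)$. We must prove $P(r)$. Take $s$ from (4). By *Tree*, it is enough to prove $P(s)$ under the assumption $\forall t.\,s\not\sqsubseteq t\supset P(t)$. By (5) this assumption implies $\langle C\rangle$, and therefore $\langle E\rangle$. Since $\neg D_E(s)$, we get $P(s)$. This completes the induction.

As $B$ is unprovable, $\neg D_B(\mathit{nil})$ belongs to TA. So $\langle B\rangle$, and with it $B^*$, implies $P(\mathit{nil})$. $\square$

### 3.4 The criterion

**Theorem 1** *An extension is faithful for* IFOL *if and only if it passes the tree test.*

*Proof*: A faithful extension passes, because IFOL does not derive $\mathit{Tree}\supset P(\mathit{nil})$ from TA.

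Suppose $\mathcal T$ is not faithful. Discharging assumptions and generalizing gives a sentence $B$, unprovable in IFOL, such that $\mathcal T_{\rm IFOL}$ proves $[\![B]\!]$. By Lemma 2 we may take $B$ to be implicational. Then $\mathcal T_{\rm IFOL}$ also proves the instance $[\![B^*]\!]$ of Lemma 3. Replaying the derivation given by that lemma shows that $\mathcal T$ fails the test. $\square$

One might hope for a test with finitely many assumptions, or with Peano arithmetic in place of TA. There is none, even for extensions by a single axiom.

**Theorem 2** *There are no recursively enumerable set of sentences $\Gamma$ and sentence $E$ such that an extension by one axiom is unfaithful for* IFOL *exactly when it derives $E$ from $\Gamma$.*

*Proof*: Given an implicational sentence $C$, read $\supset$ and $\forall$ as $\Rightarrow$ and $\bigwedge$. Replace the function symbols by variables and the predicate symbols by $\mathit{prop}$-valued variables, and take the universal closure. Let $\mathcal T(C)$ have this one axiom.

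If IFOL proves $C$, the axiom is already a theorem of $\mathcal M$, so $\mathcal T(C)$ is faithful. Otherwise $\mathcal T(C)$ is unfaithful, since by (1) it proves $[\![C]\!]$. Given $\Gamma$ and $E$, we could therefore enumerate the unprovable implicational sentences. By Lemma 2, with $\mathcal T=\mathcal M$, a sentence $B$ is provable exactly when $B^\circ$ is. So IFOL would be decidable, which it is not. $\square$

## 4 Representing other object-logics

A generic prover must serve many logics, including ones with new variable-binding operators. The same test covers them.

**Definition 3** A *natural deduction system* $L$ has basic types other than $\mathit{prop}$, among them a type of formulae, and constants whose types are built from these. The resulting types and $\lambda$-terms are the *$L$-types* and *$L$-terms*. It also has a set of rules, each written as a closed formula

$$\bigwedge\vec y\,.\,[\pi_1,\ldots,\pi_k]\Rightarrow[\![B]\!]\qquad\text{where}\quad\pi_i=\bigwedge\vec x_i\,.\,\big[[\![A_{i1}]\!],\ldots,[\![A_{in_i}]\!]\big]\Rightarrow[\![B_i]\!]$$

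All the variables have $L$-types, and the bracketed formulae are $L$-terms.

Derivations in $L$ identify $\beta\eta$-convertible terms. An inference substitutes $L$-terms for $\vec y$ and concludes $B$ from derivations of the $B_i$, discharging the $A_{ij}$. The eigenvariables $\vec x_i$ must not be free in the substituted terms or in the remaining assumptions. Let $\mathcal T_L$ be $\mathcal T$ with the symbols of $L$, a truth predicate for its formulae, and its rules as axioms. Faithfulness for $L$ is defined as before.

The difficulty is that $\mathcal T_L$ has mixed types, such as functions from $\mathit{prop}$ to formulae. We erase arguments of this kind and describe what remains in first-order logic.

**Theorem 3** *If $\mathcal T$ is faithful for* IFOL, *then it is faithful for every natural deduction system whose basic types and constants do not occur in $\mathcal T$.*

*Proof*: Completeness follows by induction on derivations: instantiate the axiom for the last rule, and prove each $\pi_i$ by $\Rightarrow$-introduction and $\bigwedge$-introduction.

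For soundness, suppose $\mathcal T_L$ proves $[\![B]\!]$ from $[\![A_1]\!],\ldots,[\![A_m]\!]$. Keeping only what this proof uses, we may assume that $L$ is finite. Rename its symbols apart from those of IFOL, and identify $\alpha$-convertible terms.

**A first-order structure.** For each $L$-type $\rho$, number the $L$-terms of that type bijectively. Define a Kripke structure $K$ with constant domain $\mathbb N$. Its nodes are the finite sets $\Delta\supseteq\{A_1,\ldots,A_m\}$ of formulae of $L$, ordered by inclusion. Its symbols are as follows.

- The predicate $\mathit{Tr}$ holds at $\Delta$ of the formulae derivable in $L$ from $\Delta$.
- The predicate $\mathit{Eq}_\rho$ is $\beta\eta$-convertibility at type $\rho$.
- For each $L$-term $a$ and list $\vec x$ of distinct variables, the function $f_{a,\vec x}$ sends $\vec t$ to $a[\vec t/\vec x]$.

Write $\hat a$ for the first-order term $f_{a,\vec x}(\vec x)$, where $\vec x$ lists the free variables of $a$. Let $H$ be the set of implicational sentences forced at the root of $K$.

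**The translation.** Call a type of $\mathcal T_L$ *inner* if its final result type is a basic type of $L$, and *outer* otherwise. Classify terms by their types. The only inner constants are those of $L$.

An inner type $\sigma$ erases to an $L$-type $\sigma^-$. Basic types are kept, while $(\sigma\to\tau)^-$ is $\sigma^-\to\tau^-$ for inner $\sigma$ and $\tau^-$ for outer $\sigma$. An inner term $a$ erases to an $L$-term $a^-$ by deleting all outer arguments and all abstractions over outer variables. Distinct inner variables stay distinct, and those of $A_1,\ldots,A_m,B$ are unchanged. By induction on $a$, the erasure of $a[b/x]$ is $a^-[b^-/x^-]$ if $x$ is inner, and $a^-$ if $x$ is outer.

To each type $\sigma$ assign a type $\sigma'$ of $\mathcal T_{\rm IFOL}$ and a relation $\approx$ on it.

- If $\sigma$ is inner, $\sigma'$ is $\mathit{term}$, and $x\approx y$ is $[\![\mathit{Eq}_{\sigma^-}(x,y)]\!]$.
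- If $\sigma$ is basic and outer, $\sigma'$ is $\sigma$, and $\approx$ is $\equiv$.
- If $\tau$ is outer, $(\sigma\to\tau)'$ is $\sigma'\to\tau'$, and $f\approx g$ is $\bigwedge xy.\,x\approx y\Rightarrow f(x)\approx g(y)$.

For an inner term $a$, let $a'$ be $\widehat{a^-}$. On outer terms, let the translation commute with application and abstraction, changing the types of variables accordingly. It fixes $\Rightarrow$ and the constants of $\mathcal T$, and makes the replacements

$${\equiv}\;\mapsto\;{\approx}\qquad \textstyle\bigwedge\;\mapsto\;\lambda F.\bigwedge x.\,x\approx x\Rightarrow F(x)\qquad \mathrm{true}\;\mapsto\;\lambda x.[\![\mathit{Tr}(x)]\!]$$

**Properties of the translation.** The following are provable in $\mathcal T_{\rm IFOL}$ from $H$.

(a) Each $\approx$ is symmetric and transitive, and relates some term to itself. On inner types it is reflexive. On the types of $\mathcal T$ it is equivalent to $\equiv$.

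(b) Related values for the free variables of $a$ give related values of $a'$.

(c) If the free variables are self-related, then $(a[b/x])'\approx a'[b'/x]$.

For inner types and terms, each assertion is by (1) an implicational sentence true in $K$, and so belongs to $H$. For outer types, (a) follows by induction, using constant functions and extensionality.

For outer terms, (b) follows by induction on the term. Application and abstraction are handled by the definition of $\approx$. The translations of $\equiv$, of $\Rightarrow$, and of the constants of $\mathcal T$ are self-related by (a). Those of $\bigwedge$ and $\mathrm{true}$ send related arguments to equivalent formulae, and equivalent formulae are equal. Then (c) follows by another induction, using (b) at abstractions.

**Translating the proof.** We claim that if $\mathcal T_L$ proves $\phi$ from $\Phi$, then $\mathcal T_{\rm IFOL}$ proves $\phi'$ from $\Phi'$, $H$, and the assumptions $x\approx x$ for the free variables. When a variable disappears in an inference, (a) removes its assumption.

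The rules for implication and logical equivalence translate to themselves. Generalization discharges $x\approx x$, while specialization uses (b) and (c). Reflexivity is (b), and symmetry and transitivity are (a).

At outer types, $\beta$-conversion is (c), combination is the definition of $\approx$, and extensionality follows from that definition with (a) and (b). At inner types, $\beta$-conversion translates to a member of $H$, since the two sides have convertible erasures.

Consider combination and extensionality for inner functions. If the argument is outer, it is erased, and the conclusion has the same translation as a premise. If the argument is inner, the inference is an implicational sentence true in $K$; for extensionality, take the argument to be a fresh variable. The abstraction rule is derivable from $\beta$-conversion and extensionality.

By (a), each axiom of $\mathcal T$ is equivalent to its translation. Each rule of $L$ translates, by (1), to an implicational sentence, which we check in $K$. Fix values for $\vec y$ and a node $\Delta$ forcing the premises. In the $i$th premise choose fresh variables for $\vec x_i$, and pass to the node obtained by adding the $A_{ij}$ to $\Delta$. There $B_i$ is derivable. The rule now derives its conclusion from $\Delta$. So the sentence belongs to $H$, and the claim is proved.

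**Conclusion.** We have a proof of $[\![\mathit{Tr}(\hat B)]\!]$ from $H$ and the $[\![\mathit{Tr}(\hat A_i)]\!]$. Since $\mathcal T$ is faithful for IFOL, this entailment holds in IFOL, and therefore in $K$. Assign to each variable its own number. The root forces $H$ and every $\mathit{Tr}(\hat A_i)$, so it forces $\mathit{Tr}(\hat B)$. Thus $L$ derives $B$ from $A_1,\ldots,A_m$. $\square$

For an extension by pure axioms, the restriction on $L$ is vacuous.

## 5 Frames and intermediate logics

In two broad cases the arithmetic drops out of the test. Both rest on a way of finding the binary tree inside a frame.

A *splitting family* in $W$ is a non-empty set of pairs $(w,c)$, where $c$ is an up-set and $w\notin c$, with the following property. Each member $(w,c)$ has two successors $(w_0,c_0)$ and $(w_1,c_1)$ in the family such that

$$w\le w_i\qquad\qquad c\cap{\uparrow}w\subseteq c_i\qquad\qquad w_i\in c_{1-i}\qquad(i=0,1)$$

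**Lemma 4** *A frame with a splitting family contains the binary tree.*

*Proof*: Choose successors repeatedly, obtaining a pair $(w_s,c_s)$ for every string $s$. The map $s\mapsto w_s$ is monotone.

Suppose $u\sqsupseteq s0$ and $v\sqsupseteq s1$, with $w_u\le w_v$. Then $w_v\in c_{s1}$, because $w_{s0}\in c_{s1}$. The middle condition, applied along the path from $s1$ to $v$, gives $w_v\in c_v$, a contradiction. By symmetry, incomparable strings have incomparable images.

Finally, suppose $v$ properly extends $s$ and $w_v\le w_s$. Then $w_v$ lies below both $w_{s0}$ and $w_{s1}$. This is impossible, since one of $s0$ and $s1$ is incomparable with $v$. $\square$

### 5.1 The logic of a class of frames

**Theorem 4** *Let $\mathcal T$ have as axioms all closed pure formulae valid in a class of frames. If some frame in the class contains the binary tree, then $\mathcal T$ is faithful for* IFOL *and for every natural deduction system. Otherwise it is unfaithful for* IFOL.

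*Proof*: The first assertion follows from Lemma 1 and Theorems 1 and 3.

For the second, let $S$ have type $\mathit{prop}\to\mathit{prop}\to\mathit{prop}$, and let $\mathit{Split}(S)$ be

$$\bigwedge ac\,.\,S(a,c)\Rightarrow\Big((c\Rightarrow a)\wedge\bigvee a_0c_0a_1c_1\,.\,\theta_0\wedge\theta_1\Big)$$

where $\theta_i$ is $S(a_i,c_i)\wedge(c\Rightarrow c_i)\wedge((c_{1-i}\Rightarrow a_i)\Rightarrow a)$. Consider the pure formula

$$\bigwedge Sac\,.\,\mathit{Split}(S)\Rightarrow S(a,c)\Rightarrow a\tag{6}$$

Suppose (6) fails in a frame. Fix $S$ and a node $v$ that forces $\mathit{Split}(S)$ and some $S(a,c)$, but not $a$. Take all pairs $(w,c)$ such that $w\ge v$ and, for some up-set $a$, the node $w$ forces $S(a,c)$ but not $a$. For such a pair $w\notin c$, and there are witnesses $a_i,c_i$ at $w$. Since $w$ does not force $c_{1-i}\Rightarrow a_i$, some $w_i\ge w$ lies in $c_{1-i}$ but not in $a_i$. The pairs therefore form a splitting family. By Lemma 4, if no frame in the class contains the binary tree, then (6) is an axiom of $\mathcal T$.

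Now work in $\mathcal T_{\rm IFOL}$, assuming TA and *Tree*. Let $C(s)$ be $\forall t.\,s\sqsubseteq t\supset P(t)$, and put

$$S(a,c)\quad=\quad\bigvee s\,.\,(a\equiv[\![P(s)]\!])\wedge(c\equiv[\![C(s)]\!])$$

Clearly $C(s)$ implies $P(s)$, $C(s0)$ and $C(s1)$. No extension of $s1$ extends $s0$, so $\forall t.\,s0\not\sqsubseteq t\supset P(t)$ implies $C(s1)$. Hence *Tree* yields $(C(s1)\supset P(s0))\supset P(s)$, and likewise with $0$ and $1$ exchanged. This proves $\mathit{Split}(S)$, and (6) gives $[\![P(\mathit{nil})]\!]$. So $\mathcal T$ fails the test. $\square$

### 5.2 Propositional axioms

Let $\Lambda$ be an intermediate propositional logic. Write $\mathcal M+\Lambda$ for the extension by the theorems of $\Lambda$, read with the meta-connectives and universally quantified over $\mathit{prop}$.

Recall that $\Lambda$ is *strongly complete* if, whenever a formula does not follow in $\Lambda$ from a set $\Gamma$, some node of a model on a frame for $\Lambda$ forces $\Gamma$ but not that formula. Every canonical logic is strongly complete [5].

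**Theorem 5** *For strongly complete $\Lambda$, the following are equivalent.*

1. *Every implicational theorem of $\Lambda$ is a theorem of* IPL.
2. *$\mathcal M+\Lambda$ is faithful for* IFOL *and for every natural deduction system.*
3. *$\mathcal M+\Lambda$ is faithful for* IPL.

*Proof*: The second statement implies the third, since IFOL is conservative over IPL. The third implies the first by (1).

Assume the first. Take propositional variables $a_s$ and $c_s$ for all strings $s$, and let $\Gamma$ consist of the formulae

$$c_s\supset a_s\qquad\qquad c_s\supset c_{si}\qquad\qquad (c_{s(1-i)}\supset a_{si})\supset a_s\qquad(i=0,1)$$

On the binary tree, let $w$ force $a_s$ if $w\not\sqsubseteq s$, and $c_s$ if $w$ and $s$ are incomparable. The root forces $\Gamma$ but not $a_{\mathit{nil}}$. All these formulae are implicational and derivations are finite, so $a_{\mathit{nil}}$ does not follow from $\Gamma$ in $\Lambda$ either.

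Strong completeness gives a model on a frame for $\Lambda$, with a node $v$ forcing $\Gamma$ but not $a_{\mathit{nil}}$. The pairs $(w,c_s)$, where $w\ge v$ does not force $a_s$, form a splitting family. The frame validates $\mathcal M+\Lambda$, so Lemma 4 and Theorem 4 apply. $\square$

## 6 A non-constructive meta-logic

Consider three principles. The first is De Morgan's law,

$$\bigwedge p\,.\,{\sim}p\sqcup{\sim}{\sim}p\tag{7}$$

The second is the binary branching axiom of Gabbay and de Jongh [6]. Writing $q_i$ for the disjunction of the two variables other than $p_i$, it is

$$\bigwedge p_0p_1p_2\,.\,\big[(p_0\Rightarrow q_0)\Rightarrow q_0,\ (p_1\Rightarrow q_1)\Rightarrow q_1,\ (p_2\Rightarrow q_2)\Rightarrow q_2\big]\Rightarrow p_0\sqcup p_1\sqcup p_2\tag{8}$$

The third provides a constant $\epsilon:(\sigma\to\mathit{prop})\to\sigma$, for every type $\sigma$ built from $\mathit{prop}$, $\mathit{term}$ and $\mathit{form}$, with the axiom

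$$\bigwedge Fx\,.\,F(x)\Rightarrow{\sim}{\sim}F(\epsilon(F))\tag{9}$$

For negated formulae this is Hilbert's axiom in full.

The obstacle is (8). Despite its name, it fails on the infinite binary tree: make $p_i$ true at the extensions of $0^n1$, for those $n$ congruent to $i$ modulo 3. We must add nodes that prevent every such valuation.

**The frame.** An *expression* is a binary string or a formal pair $\langle x,y\rangle$ of expressions. Its *leaves* are the strings from which it is built. Define $x\le z$ by recursion on $x$.

- For a string $s$, let $s\le z$ if $z=s$ or every leaf of $z$ properly extends $s$.
- Let $\langle x,y\rangle\le z$ if $z=\langle x,y\rangle$, or $x\le z$, or $y\le z$.

If $x\le z$, then every leaf of $z$ extends some leaf of $x$. Transitivity follows by induction on $x$. If moreover $z\ne x$, then either the shortest leaf of $z$ is longer than that of $x$, or it is at least as long and $z$ is a proper subexpression of $x$. This gives antisymmetry.

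Add a greatest node $\infty$, and call the resulting frame $W$. The strings keep their prefix order, so $W$ contains the binary tree.

**Theorem 6** *The extension of $\mathcal M$ by* (7), (8) *and* (9) *is faithful for* IFOL. *The extension by* (7) *and* (8) *is faithful for every natural deduction system.*

*Proof*: By Lemma 1 and Theorems 1 and 3, it suffices to validate the axioms in the standard model over $W$. A node forces ${\sim}\phi$ exactly when $\infty$ does not force $\phi$. This gives (7).

For (8), suppose that $w$ forces the premises and none of the $p_i$. Consider only nodes above $w$. Call a node *blank* if it forces no $p_i$, and give it *colour* $i$ if it forces $p_i$ alone. A node *sees* the colours of the nodes at or above it.

A blank node does not force $q_i$, so it does not force $p_i\Rightarrow q_i$. It therefore sees all three colours. Any other node sees at most one. Since $w$ is blank, $\infty$ forces every $p_i$, and is neither blank nor coloured. It follows that *a blank pair has a blank component*, for otherwise it would see at most two colours.

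A blank expression with fewest pair constructors is therefore a string $s$. It sees a node $y$ of colour 0 and a node $z$ of colour 1. All their leaves properly extend $s$, so $s\le\langle y,z\rangle$. This pair lies below both $y$ and $z$, and so is blank. But neither component is blank, a contradiction.

For (9), we first show that every element of $\sigma(\infty)$ is the value of a global element. This is clear for the basic types. An element of $(\sigma\to\tau)(\infty)$ is an arbitrary function $f:\sigma(\infty)\to\tau(\infty)$. By induction, fix a global extension for each element of $\tau(\infty)$. Extend $f$ by sending $x\in\sigma(w)$ to the value at $w$ of the chosen extension of $f(x|_\infty)$. This commutes with restriction.

Now take a choice function on the subsets of $\sigma(\infty)$, arbitrary on the empty set, and let $\epsilon$ be a global extension of it. If some node forces $F(x)$, then $\infty$ forces $F(\epsilon(F))$. This gives (9). $\square$

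**Remark.** Axiom (8) contains no negation and is not intuitionistically valid. The meta-logic thus has new laws for its own disjunction, none of which reaches the object-logic. The $\vee$E axiom permits a case analysis only when the conclusion is an object-formula, and this restriction keeps the two disjunctions apart.

## 7 Special constants

To represent eigenvariables, Paulson [14, Section 7.2] postulates the scheme

$$\phi[\mathbf y\{\phi\}/x]\Rightarrow\bigwedge x.\phi\tag{10}$$

We take the version in which the whole of $\lambda x.\phi$ belongs to the constant's name, so that different instances have different constants. The free variables of $\lambda x.\phi$ count as free in the constant, and no enclosing binder may bind them. Instantiation of variables not free in the assumptions is a primitive rule, and acts on names too.

By the axiom of choice we mean the scheme

$$(\bigwedge x.\bigvee y.R(x,y))\Rightarrow\bigvee f.\bigwedge x.R(x,f(x))$$

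**Theorem 7** *The system $\mathcal M$ with* (10) *at all types proves neither excluded middle nor the axiom of choice. It is faithful for* IPL *but not for* IFOL.

*Proof*: Let the frame be a finite tree with its root at the bottom, and interpret every basic type as $\mathit{prop}$. Every type then has the form $\sigma_1\to\cdots\to\sigma_n\to\mathit{prop}$, and an element at $w$ is a relation on the $\sigma_i$ over ${\uparrow}w$, closed under restriction. Pairwise incomparable nodes have disjoint cones. Hence elements given at such nodes extend to a single global element, namely their union.

Let $F$ be a global element of $\sigma\to\mathit{prop}$, and let $m_1,\ldots,m_k$ be the maximal nodes that do not force $\bigwedge x.F(x)$. By maximality there is $x_i\in\sigma(m_i)$ such that $m_i$ does not force $F(x_i)$. Choose a global element $d(F)$ extending all the $x_i$. A node that forces $F(d(F))$ lies below no $m_i$, and so forces $\bigwedge x.F(x)$.

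Assign global elements to the free variables. Working from the innermost names outwards, interpret $\mathbf y\{\phi\}$ as $d$ applied to the value of $\lambda x.\phi$. This validates (10). Since $d$ depends only on that value, the interpretation commutes with substitution, and instantiation is sound.

Generalization, abstraction and extensionality are also sound. The variable concerned occurs in no special constant of the inference, and every element at a node extends to a global one. The other rules treat special constants like ordinary ones.

Interpret the connectives of IPL as in the standard model. Every entailment unprovable in IPL fails on a finite tree [5], so the system is faithful for IPL. Excluded middle fails on the chain $0<1$.

Choice fails on the same chain. Let $u$ be the truth value $\{1\}$, let $\top$ be $\{0,1\}$, and put

$$R(p,q)\quad=\quad(p\wedge q)\sqcup((p\Rightarrow u)\wedge{\sim}q)$$

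At either node, each $p$ is true or implies $u$, so $R$ is total. A choice function $f$ at node 0 would make that node force both $f(\top)$ and ${\sim}f(u)$. But $u$ and $\top$ are equal at node 1, a contradiction.

Finally, take $\phi$ in (10) to be $[\![Q(x)]\!]$, where $Q$ is a predicate symbol. The axioms for IFOL then yield $[\![\exists y.\,Q(y)\supset\forall x.Q(x)]\!]$. This sentence is not a theorem of IFOL: it fails at the root of the frame $\mathbb N$, with constant domain $\mathbb N$, when $n$ forces $Q(k)$ for $k<n$. $\square$

**Remark.** The failure concerns special constants combined with the natural deduction axioms of Section 2. It is no objection to their use with the sequent calculi of Isabelle-86.

## 8 Related work

Paulson [14] and Harper, Honsell and Plotkin [9] prove faithfulness by analysing normal forms. Hofmann [10] introduced presheaf models for this purpose, and used them to justify particular reasoning principles for higher-order abstract syntax. Gratzer and Sterling [8] prove a general adequacy theorem for a framework of dependent types. These results concern a given meta-logic, and the faithfulness of $\mathcal M$ itself is not claimed as new here. The contribution is the exact criterion for all its extensions, with the transfer to other object-logics.

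The closest result on non-constructive axioms is Jankov's [11]: an intermediate logic has the same negation-free theorems as IPL exactly when it is contained in the logic of De Morgan's law. De Jongh and Zhao [12] prove related conservativity results for predicate logic by adding a greatest node, as we do in Section 6. Theorem 6 shows that a faithful meta-logic can exceed Jankov's bound. The connection between implicational formulae, subframes and operators satisfying the first two laws in (2) is known from the work of Zakharyaschev [5] and of Bezhanishvili and Ghilardi [4]. It motivates the sentence *Tree*.

Several other tools are borrowed. Lemma 2 combines the naming of subformulae, as in Statman [16], with the translation studied by van den Berg [3]. Describing a Kripke countermodel within arithmetic is familiar from proofs of de Jongh's theorem [15]. The role of arithmetical truth in Theorem 1 resembles that of $\Sigma_1$-soundness in the theory of faithful interpretations [17]. The relations $\approx$ of Section 4 follow Gandy's treatment of extensionality [7].

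Bell [2] examined the logical laws that Hilbert's $\epsilon$ adds to intuitionistic logic. Baaz and Zach [1] showed that first-order $\epsilon\tau$-calculi are conservative over their propositional base logics. The propositional part of Theorem 7 is an analogue for witnesses at all higher types, in the presence of extensionality.

Strong completeness is used in Theorem 5 only to assemble finite countermodels into an infinite tree. Whether the theorem holds for every logic with the finite model property is not settled here. By Theorem 1, the question for each such logic comes down to a single entailment.
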